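# A Short Proof of the Extreme Components Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme components analysis (XCA) fits a Gaussian with $d$ free variances and one common variance for all other directions. Welling, Agakov and Williams showed that the best fit keeps principal components when the spectrum is log-convex, keeps minor components when it is log-concave, and is indifferent when it is log-linear. We give a short, self-contained proof that starts from the likelihood. The loss is a sum of non-negative penalties on log-variance residuals, and a contraction of the real line moves all the relevant residuals towards zero at once. The proof needs no stationary points, no trace or majorization inequality, and no prior knowledge that the discarded eigenvalues are contiguous. It gives global optimality, allows repeated eigenvalues, and establishes uniqueness in the strict cases.

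## 1 Introduction

Probabilistic principal components analysis (PPCA) [8] models the directions of largest variance, and probabilistic minor components analysis (PMCA) [10] those of smallest variance. The XCA model of Welling, Agakov and Williams [9] lets the likelihood choose a mixture of the two. Their main theorem predicts this choice from the curvature of the log-spectrum.

In this paper we derive that theorem from two comparisons. First, any model can be replaced, without lowering its likelihood, by one that discards the sample eigenvalues best matched to its noise level (section 3.2). Second, under the hypothesis of the theorem, *any* discarded set can be contracted onto the claimed optimal one, carrying the noise level along (appendix A). These two passages are the whole proof, and the only theorem they assume is the spectral theorem for symmetric matrices.

## 2 Solving vs. Comparing

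Suppose that the sample variances in three dimensions are $8,2,1$, and that two of them must share a noise level. Discarding $8$ and $2$ at level $4$ leaves each wrong by a factor $2$. Discarding $2$ and $1$ at level $\sqrt2$ leaves each wrong in the same direction as before, but only by a factor $\sqrt2$. The second model wins term by term, and we can see this without optimizing the level or evaluating the likelihood. Our proof is the general form of this observation.

The argument of [9], the only earlier proof of the theorem that we know, has three stages. It solves the matrix stationarity equations by a singular value decomposition. It then imports from Tipping and Bishop [8] the result that an optimal discarded set is contiguous. Finally it computes the effect of shifting that set by one position, sums a geometric series in the log-linear case, and compares other spectra with their chords.

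That argument can be abbreviated by quoting more. The first two stages follow from the maximum likelihood theorem for prescribed eigenvalue multiplicities (Anderson [1]; see also Szwagier and Pennec [7]), or by way of von Neumann's trace inequality. The third follows from the theorem of Marshall, Olkin and Proschan on ratios of means [6], which is proved by majorization. The work then resides in the quoted results. Below, the matrix stage is an identity followed by dropping non-negative terms, the contiguity stage disappears, and the last stage is a termwise comparison.

Our tools have earlier sources. The expansion in eqn. 3 is standard for Bregman matrix divergences [3, 5]. Eqn. 5 is the usual argument for Ky Fan's principle [4]. Comparing spread by a monotone contraction is the idea behind the ordering of Bickel and Lehmann [2], and after optimization over the noise level eqn. 10 becomes a special case of [6]. The contribution here is to combine them *before* that optimization, while the loss is still a sum of separate penalties.

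## 3 The XCA Likelihood

### 3.1 The Model

Fix $1\le d<D$ and put $g=D-d$. The XCA model is the zero-mean Gaussian with covariance

$$C=AA^T+\sigma_0^2\,\mathcal P_A^\perp, \tag{1}$$

where $A\in\mathbb R^{D\times d}$ has rank $d$, $\sigma_0^2>0$, and $\mathcal P_A^\perp$ projects onto the orthogonal complement of the columns of $A$. We call this complement the *noise space*. Thus $C$ has an orthonormal eigenbasis $\mathbf v_1,\dots,\mathbf v_D$ with positive eigenvalues $c_1,\dots,c_D$, in which the last $g$ vectors span the noise space and have $c_j=\sigma_0^2$. No ordering of the $c_j$ is assumed. Every matrix of this kind is in the model: take $\sqrt{c_j}\,\mathbf v_j$, $j\le d$, as the columns of $A$.

Let $S$ be the sample covariance of $N$ centered observations. We take $S$ positive definite, as it must be for the log-spectrum to exist, and write

$$S=\sum_{i=1}^D e^{f_i}\,\mathbf u_i\mathbf u_i^T,\qquad f_1\ge\dots\ge f_D,$$

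with orthonormal $\mathbf u_i$. The log-likelihood is $-\frac N2\left[D\log(2\pi e)+\log\det S+\mathcal E(C)\right]$, where

$$\mathcal E(C)=\operatorname{tr}(C^{-1}S)-D-\log\det S+\log\det C. \tag{2}$$

The maximum likelihood (ML) solutions are therefore the minimizers of $\mathcal E$.

### 3.2 An Attainable Bound

Define the penalty $\phi(x)=e^x-1-x$. It vanishes at $0$ and increases strictly as $x$ moves away from $0$ on either side. The matrix $P_{ij}=(\mathbf u_i^T\mathbf v_j)^2$ has all row and column sums equal to one, and $\operatorname{tr}(C^{-1}S)=\sum_{i,j}P_{ij}e^{f_i}/c_j$. Hence

$$\mathcal E(C)=\sum_{i,j}P_{ij}\,\phi(f_i-\log c_j). \tag{3}$$

Put $t=\log\sigma_0^2$ and $a_i=\phi(f_i-t)$. Dropping the terms with $j\le d$ gives

$$\mathcal E(C)\ge\sum_i p_ia_i,\qquad\text{where}\quad p_i=\sum_{j>d}P_{ij}\in[0,1],\quad \sum_ip_i=g. \tag{4}$$

Let $\mathcal G$ be a set of $g$ indices with the smallest $a_i$, ties being broken arbitrarily. Choose $\tau$ with $a_i\le\tau$ on $\mathcal G$ and $a_i\ge\tau$ elsewhere. Since $\sum_i p_i=g$,

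$$\sum_ip_ia_i-\sum_{i\in\mathcal G}a_i=\sum_{i\in\mathcal G}(1-p_i)(\tau-a_i)+\sum_{i\notin\mathcal G}p_i(a_i-\tau)\ \ge\ 0. \tag{5}$$

We have shown that

$$\mathcal E(C)\ \ge\ \mathcal J(\mathcal G,t)\ \stackrel{\text{def}}{=}\ \sum_{i\in\mathcal G}\phi(f_i-t). \tag{6}$$

Conversely, *for every set $\mathcal G$ of $g$ indices and every $t$, the value $\mathcal J(\mathcal G,t)$ is attained by a model.* By eqn. 3, it is the loss of the matrix obtained from $S$ by resetting the eigenvalues indexed by $\mathcal G$ to $e^t$.

### 3.3 The Candidate Solutions

Let $e^{t_{\mathcal G}}=\frac1g\sum_{i\in\mathcal G}e^{f_i}$ be the mean discarded variance. Substituting the definition of $\phi$ gives

$$\mathcal J(\mathcal G,t)=\mathcal J(\mathcal G,t_{\mathcal G})+g\,\phi(t_{\mathcal G}-t), \tag{7}$$

so $t_{\mathcal G}$ is the unique best level for $\mathcal G$.

For $0\le k\le d$, let $C_k$ be obtained from $S$ by replacing the eigenvalues indexed by $\mathcal H_k=\{k+1,\dots,k+g\}$ with their mean. This model keeps $k$ principal and $d-k$ minor components, and

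$$\mathcal E(C_k)=\min_t\mathcal J(\mathcal H_k,t). \tag{8}$$

## 4 The Shape of the Spectrum and the ML Solution

Write $\delta_i=f_i-f_{i+1}\ge0$, for $1\le i<D$, for the steps of the log-spectrum. The spectrum is *log-linear* if the steps are constant, *log-convex* if they are non-increasing, and *log-concave* if they are non-decreasing. It is *strictly* log-convex or log-concave if the steps are strictly monotone. Appendix A proves the theorem of [9] in the following precise form.

**Theorem 1** *Over all XCA models with $d$ components:*

- *If the spectrum is log-linear, each of $C_0,\dots,C_d$ maximizes the likelihood.*
- *If the spectrum is log-convex, the principal components model $C_d$ maximizes the likelihood.*
- *If the spectrum is log-concave, the minor components model $C_0$ maximizes the likelihood.*

*If $g\ge2$ and the spectrum is strictly log-convex (respectively, strictly log-concave), then every maximizer has covariance $C_d$ (respectively, $C_0$), and the columns of its matrix $A$ span the same space as $\mathbf u_1,\dots,\mathbf u_d$ (respectively, $\mathbf u_{g+1},\dots,\mathbf u_D$).*

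The three cases have one explanation: XCA discards the flattest stretch of the log-spectrum. That stretch lies at the end of a convex log-spectrum, at the start of a concave one, and anywhere along a linear one.

## 5 Examples

For $g=2$, averaging two eigenvalues of ratio $\rho$ costs $\log\frac{(1+\rho)^2}{4\rho}$, so small cases can be checked by hand.

**The three regimes**
Take $D=3$ and $d=1$.

| Spectrum | Shape | $\mathcal E(C_1)$, principal | $\mathcal E(C_0)$, minor |
|---|---|---|---|
| $4,2,1$ | log-linear | $\log(9/8)$ | $\log(9/8)$ |
| $8,2,1$ | log-convex | $\log(9/8)$ | $\log(25/16)$ |
| $8,4,1$ | log-concave | $\log(25/16)$ | $\log(9/8)$ |

**Ties**
Neither condition in the uniqueness statement can be omitted. The spectrum $16,4,2,1$ is log-convex but not strictly so, and for $d=2$ the models $C_1$ and $C_2$ tie. When $g=1$, discarding any single eigenvalue reproduces $S$ exactly, so the retained directions are not determined.

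## 6 Discussion

Contiguity was an input to the original proof, whereas here it is a by-product. For any spectrum and any $t$, the sequence $a_i=\phi(f_i-t)$ is first non-increasing and then non-decreasing. Deleting the larger of its two end terms $d$ times leaves $g$ smallest terms, and these are consecutive. By eqns. 6 and 8, one of $C_0,\dots,C_d$ is therefore always optimal, which justifies the search algorithm of [9].

The comparisons in eqns. 4–6 and 10 use only that $\phi$ vanishes at zero and grows on either side. The three optimality claims thus hold for every loss of the form of eqn. 3 with a continuous penalty of this kind, provided the noise level is taken to minimize the corresponding $\mathcal J(\mathcal H_k,\cdot)$. Examples are the Kullback–Leibler divergence in the reverse direction, from the penalty $e^{-x}-1+x$, and $\|\log S-\log C\|_F^2$, from the penalty $x^2$.

## A Proof of Theorem 1

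Take $k=d$ in the log-convex case, $k=0$ in the log-concave case, and any $0\le k\le d$ in the log-linear case. Let $C$ be any model, with $t$ and $\mathcal G=\{i_1<\dots<i_g\}$ as in eqn. 6.

**Optimality.** Since $r\le i_r\le d+r$, the hypothesis on the steps gives, in all three cases,

$$f_{i_r}-f_{i_{r+1}}\ \ge\ \delta_{i_r}\ \ge\ \delta_{k+r}\ =\ f_{k+r}-f_{k+r+1}\qquad(1\le r<g). \tag{9}$$

Define $T:\mathbb R\to\mathbb R$ by $T(f_{i_r})=f_{k+r}$ for $1\le r\le g$, interpolating linearly between these points and extending by constants outside them. By eqn. 9, coinciding points receive the same value and all slopes lie in $[0,1]$. So $T(x)-T(t)$ always lies between $0$ and $x-t$, and

$$\phi\big(f_{i_r}-t\big)\ \ge\ \phi\big(f_{k+r}-T(t)\big)\qquad(1\le r\le g). \tag{10}$$

Summing over $r$ and using eqns. 6 and 8,

$$\mathcal E(C)\ \ge\ \mathcal J(\mathcal G,t)\ \ge\ \mathcal J(\mathcal H_k,T(t))\ \ge\ \mathcal E(C_k). \tag{11}$$

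This proves all three claims.

**Uniqueness.** Suppose that $g\ge2$, the steps are strictly monotone, and $C$ is optimal. Then eqn. 10 is an equality for every $r$. As $\phi$ is strictly monotone on each side of zero, $f_{i_r}-t=f_{k+r}-T(t)$, and hence $f_{i_r}-f_{i_{r+1}}=\delta_{k+r}$ for all $r<g$. If $\mathcal G\ne\mathcal H_k$, this is impossible:

- in the convex case $i_1\le d$, so $f_{i_1}-f_{i_2}\ge\delta_{i_1}>\delta_{d+1}$;
- in the concave case $i_g>g$, so $f_{i_{g-1}}-f_{i_g}\ge\delta_{i_g-1}>\delta_{g-1}$.

Thus $\mathcal G=\mathcal H_k$ however ties were broken, so $\tau$ can be chosen to separate the $a_i$ on $\mathcal H_k$ strictly from the others. Equality in eqn. 5 then forces $p_i=1$ for $i\in\mathcal H_k$. Since $p_i$ is the squared length of the projection of $\mathbf u_i$ onto the noise space, these $g$ vectors span that space, and the remaining $\mathbf u_i$ span the column space of $A$. Equality in eqn. 4 says that each $\mathbf v_j$ with $j\le d$ is a combination of those $\mathbf u_i$ for which $e^{f_i}=c_j$. So $C$ agrees with $S$ on the column space of $A$. Finally, eqn. 7 forces $t=t_{\mathcal H_k}$, and therefore $C=C_k$. ∎

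## References

[1] T.W. Anderson. Asymptotic theory for principal component analysis. *Annals of Mathematical Statistics*, 34(1):122–148, 1963.

[2] P.J. Bickel and E.L. Lehmann. Descriptive statistics for nonparametric models IV. Spread. In J. Jurečková, editor, *Contributions to Statistics*, pages 33–40. Reidel, 1979.

[3] I.S. Dhillon and J.A. Tropp. Matrix nearness problems with Bregman divergences. *SIAM Journal on Matrix Analysis and Applications*, 29(4):1120–1146, 2007.

[4] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35(11):652–655, 1949.

[5] B. Kulis, M.A. Sustik, and I.S. Dhillon. Low-rank kernel learning with Bregman matrix divergences. *Journal of Machine Learning Research*, 10:341–376, 2009.

[6] A.W. Marshall, I. Olkin, and F. Proschan. Monotonicity of ratios of means and other applications of majorization. In *Inequalities*, pages 177–190. Academic Press, 1967.

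[7] T. Szwagier and X. Pennec. The curse of isotropy: from principal components to principal subspaces. arXiv:2307.15348, 2023.

[8] M.E. Tipping and C.M. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society, Series B*, 61(3):611–622, 1999.

[9] M. Welling, F. Agakov, and C.K.I. Williams. Extreme components analysis. In *Advances in Neural Information Processing Systems*, volume 16, pages 137–144, 2003.

[10] C.K.I. Williams and F.V. Agakov. Products of Gaussians and probabilistic minor component analysis. *Neural Computation*, 14(5):1169–1182, 2002.
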